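\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\ep}{\epsilon}
\newcommand{\bep}{\bar{\epsilon}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mKL}{\overline{\mathrm{KL}}}

\begin{document}

\title{Sharp Truncation Rates for Consistent Clustering\\ with the Quasi-Bernoulli Stick-Breaking Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quasi-Bernoulli stick-breaking process is a prior for infinite mixtures that shrinks all weights beyond a random index by a factor $\ep$. Its posterior is known to recover the number of clusters if $\ep_n=o(n^{-1-\lceil\alpha\rceil})$, where $n$ is the sample size and $\alpha$ is the concentration parameter. In this article, we determine how small $\ep_n$ has to be. For a nonincreasing sequence, almost sure consistency holds in every identifiable model, at prior-almost every finite mixture, if and only if $\sum_n\ep_n<\infty$. In particular, the rate $o(1/n)$ suggested by the prior is not sufficient in general. It is both necessary and sufficient whenever the Kullback--Leibler divergence between two components has finite prior mean. Both conclusions come from one series test, which is sharp for every bound on the tail of the likelihood ratio between components. Under the same Kullback--Leibler condition, we also find the limiting posterior distribution of the number of clusters at the critical rate $n\ep_n\to\lambda$.
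\end{abstract}

\section{Introduction}

Model-based clustering explains data $y_{1:n}=(y_1,\dots,y_n)$ by a mixture,
\[
y_i\stackrel{iid}{\sim}\sum_k w_k\F(\theta_k),
\]
and groups together the observations that come from the same component. When the number of groups is unknown, one can use infinitely many components and read the answer from the posterior of $T$, the number of occupied ones. If the data come from a mixture of $k_0$ components, this posterior should concentrate at $k_0$.

That requirement fails for Dirichlet and Pitman--Yor process mixtures \citep{mh13,mh14}, and for Gibbs-type mixtures more broadly \citep{alamichel}. For Dirichlet process location mixtures with a large enough concentration parameter, $T$ in fact grows logarithmically \citep{ascolani26}. Shrinking the concentration parameter with $n$ keeps $T$ below a multiple of $k_0$ in Gaussian mixtures \citep{ohn}, and a hyper-prior on it gives consistency for well-separated components of bounded support \citep{ascolani23}. Finite mixtures with a prior on the number of components are consistent in much greater generality \citep{nobile,guha,miller23}.

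\citet{zmd} brought this generality to an infinite mixture by introducing the quasi-Bernoulli process, a stick-breaking prior with a soft truncation of size $\ep$. Their main result (Theorem~4; we use the numbering of the arXiv version) assumes identifiability and continuity of the component density in its parameter. It states that the posterior probability of $T=k_0$ tends to one almost surely, for prior-almost every finite mixture, provided
\[
\ep_n=o(1/n^{2+r}),\qquad r=\lceil\alpha\rceil-1 .
\]
They also show that $\ep_n=o(1/n)$ already makes the \emph{prior} on partitions close to that of a finite mixture, and they anticipate that the posterior rate can be improved. We know of no later improvement, and of no necessary condition on the rate.

We close this gap. For nonincreasing $\ep_n$ and any $\alpha$, the same conclusion holds as soon as $\sum_n\ep_n<\infty$, and continuity is not needed. This cannot be improved: for each nonincreasing sequence with $\sum_n\ep_n=\infty$, there is a model that meets all the assumptions of \citet{zmd} on the components and is inconsistent. Thus $1/(n\log^2n)$ always works, while $1/(n\log n)$ can fail. For standard models, including Gaussian and Laplace mixtures with suitable prior moments, the exact condition is $n\ep_n\to0$. For those models we also compute the limiting posterior of $T$ when $n\ep_n\to\lambda$.

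\section{Truncation Rates for the Quasi-Bernoulli Process}

We first recall the model and record two structural lemmas. We then give the sufficient condition, its converses and the critical limit. The proofs are collected in the appendix.

\subsection{Prior Construction and Tail Decomposition}

Fix $\alpha>0$ and $\tp\in(0,1)$. For $\ep\in[0,1)$, the quasi-Bernoulli weights are built from independent variables by
\begin{equation}\label{eq:qb}
w^{\ep}_k=(1-b_k\beta_k)\prod_{l<k}b_l\beta_l,\qquad b_k\sim\tp\,\delta_1+(1-\tp)\,\delta_\ep,\qquad \beta_k\sim\mathrm{Beta}(\alpha,1).
\end{equation}
One then draws $\theta_k\stackrel{iid}{\sim}\G$, labels $c_i\stackrel{iid}{\sim}\mathrm{Categorical}(w^\ep)$, and $y_i\sim\F(\theta_{c_i})$. The labels induce a partition $\A$ of $\{1,\dots,n\}$, and $T=|\A|$. Putting $\ep=1$ in \eqref{eq:qb} gives the Dirichlet process.

The parameter space is a Borel set $\Theta\subset\mathbb R^d$ and the sample space is Polish. Each $\F(\theta)$ has a density $f_\theta(y)$, jointly measurable in $(\theta,y)$, with respect to a $\sigma$-finite measure $\mu$. We call the model $(\F,\G)$ \emph{identifiable} if $\G$ has no atoms and every finite mixture $\sum_kw_k\F(\theta_k)$ determines $\sum_kw_k\delta_{\theta_k}$. These are the assumptions of \citet{zmd} without continuity.

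We write $p_{\ep,n}(\A)$ for the prior probability of a partition and $p_\ep(y_{1:n})$ for the marginal density of the data. The joint density with an event $E$ is $p_\ep(y_{1:n},E)$, and the posterior is $p_\ep(\cdot\mid y_{1:n})$. The marginal density of a single cluster is $m(y_A)=\int\prod_{i\in A}f_\theta(y_i)\,d\G(\theta)$.

When $\ep=0$ the mixture is finite. Let $\Pi_0$ be the law of its parameter $\phi=(K,w_{1:K},\theta_{1:K})$, so that $\Pi_0(K=k)=\tp^{k-1}(1-\tp)$. Let $P_\phi$ be the distribution with density $f_\phi=\sum_{k\le K}w_kf_{\theta_k}$. The data are i.i.d.\ from $P_{\phi_0}$, where $\phi_0=(k_0,w^0_{1:k_0},\theta^0_{1:k_0})$. Given a sequence $\ep_n\in[0,1)$, we say that the model is \emph{consistent} if
\begin{equation}\label{eq:cons}
p_{\ep_n}(T=k_0\mid y_{1:n})\to1\quad\text{a.s.}[P_{\phi_0}],\quad\text{for $\Pi_0$-almost every }\phi_0 .
\end{equation}

The stick-breaking restarts at the first $k$ with $b_k=\ep$. This allows us to view the model as a contaminated version of the one with $\ep=0$.

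\begin{lemma}[Tail decomposition]\label{lem:tail}
Data from the model with $\ep\in[0,1)$ can be generated as follows. Draw $\phi$, the labels and the data from the model with $\ep=0$, and an independent $\beta\sim\mathrm{Beta}(\alpha,1)$. Put each index with label $K$ into a set $S$, independently with probability $\ep\beta$. Redraw the observations in $S$, and their clusters, from an independent copy of the model with parameter $\ep$. Consequently,
\begin{align}
p_\ep(y_{1:n},S)&=p_\ep(y_S)\;\E\Big[(\ep\beta w_K)^{|S|}\prod_{i\notin S}\big\{f_\phi(y_i)-\ep\beta w_Kf_{\theta_K}(y_i)\big\}\Big],\label{eq:joint}\\
p_\ep(y_{1:n},\A)&\ge(1-\ep)^n\,p_0(y_{1:n},\A)\quad\text{for every partition }\A,\label{eq:lower}
\end{align}
where the expectation is over $(\phi,\beta)$ and $p_\ep(y_\emptyset)=1$.
\end{lemma}

\subsection{Bounds on the Partition Probabilities}

The next bounds follow from the partition probability function derived by \citet{zmd}.

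\begin{lemma}\label{lem:eppf}
\textup{(a)} For every $\ep\in[0,1]$ and every partition $\A$ of $\{1,\dots,n\}$,
\[
\tp\,(en)^{-\alpha}\,p_{0,n}(\A)\le p_{\ep,n}(\A)\le(1+\alpha)^n\,p_{1,n}(\A).
\]
\textup{(b)} Fix $k\ge1$ and $\delta,\lambda>0$. There is $c>0$ such that, for all large $n$, all $\ep\ge\lambda/n$ and all partitions $\A$ of $\{1,\dots,n-1\}$ into $k$ blocks of size at least $\delta n$,
\[
p_{\ep,n}\big(\A\cup\{\{n\}\}\big)\ge(c/n)\,p_{\ep,n-1}(\A).
\]
\end{lemma}

Like \citet{zmd}, we obtain consistency by comparison with $\ep=0$. Their proof shows that $p_{\ep,n}(\A)/p_{0,n}(\A)\to1$ uniformly in $\A$, which is false in the range we need. To see this, let $\A_i$ consist of the singleton $\{i\}$ and its complement. Taking $K=1$ and $S=\{i\}$ in Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:single}
p_{\ep,n}(\A_i)\ge(1-\tp)\frac{\alpha}{\alpha+1}\,\ep\,(1-\ep)^n .
\end{equation}
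For $\alpha=1$, formula \eqref{eq:eppf} below gives $p_{0,n}(\A_i)=O(n^{-2})$, so the ratio diverges when $n^{-2}\ll\ep\le n^{-1}$. We therefore compare marginal densities along the observed sequence instead.

\subsection{Sufficient Conditions for Consistency}

The admissible size of $\ep_n$ depends on how much of one component's mass lies where another component has far lower density. We measure this by
\begin{equation}\label{eq:Delta}
\Delta(z)=\iiint\big(f_\theta-zf_{\theta'}\big)_+\,d\mu\,d\G(\theta)\,d\G(\theta'),\qquad z\ge1 .
\end{equation}
This is the prior mean of the hockey-stick divergence; see \citet{sason} for that divergence and its relation to the Kullback--Leibler divergence. The function $\Delta$ is nonincreasing with values in $[0,1]$. We also set
\[
\mKL=\iint\KL(f_\theta\,\|\,f_{\theta'})\,d\G(\theta)\,d\G(\theta'),\qquad \bep_n=\sup_{l\ge n}\ep_l .
\]

\begin{theorem}[Posterior consistency]\label{thm:main}
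Suppose the model is identifiable and
\begin{equation}\label{eq:test}
n\ep_n\to0,\qquad\sum_{n}\bep_n\,\Delta(n)<\infty .
\end{equation}
Then for $\Pi_0$-almost every $\phi_0$, a.s.$[P_{\phi_0}]$,
\[
\sup_{\ep\le\bep_n}\big\|p_\ep(\A\in\cdot\mid y_{1:n})-p_0(\A\in\cdot\mid y_{1:n})\big\|_{\mathrm{TV}}\to0
\quad\text{and}\quad
\inf_{\ep\le\bep_n}p_\ep(T=k_0\mid y_{1:n})\to1 .
\]
Condition \eqref{eq:test} holds in each of the following cases:
\begin{enumerate}
\item[\textup{(i)}] $\sum_n\bep_n<\infty$;
\item[\textup{(ii)}] $\mKL<\infty$ and $n\ep_n\to0$.
\end{enumerate}
\end{theorem}

Case (i) with $\ep_n=n^{-2}$ for $n\ge2$ contains the theorem of \citet{zmd}, with one exceptional set for all of their sequences. Because the conclusion is uniform in $\ep$, it also covers a data-dependent choice of $\ep$ in $[0,\bep_n]$, or a hyper-prior on that interval.

\subsection{Necessary Conditions for Consistency}

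Neither half of \eqref{eq:test} can be relaxed. The first half is necessary in every model. Call $\phi_0$ \emph{separated} if $P_{\phi_0}$ is not a weak limit of mixtures with fewer than $k_0$ components. This places no restriction on the overlap between components. It is automatic when $k_0=1$, and it holds throughout the Gaussian and Laplace families (Section~\ref{sec:ex}).

\begin{theorem}[Necessity of the rate $o(1/n)$]\label{thm:nec}
Suppose $\limsup_nn\ep_n>0$. Then in any model, for $\Pi_0$-almost every separated $\phi_0$, the probability $p_{\ep_n}(T=k_0\mid y_{1:n})$ does not converge to $1$ in $P_{\phi_0}$-probability.
\end{theorem}

The proof uses the device of \citet{mh13,mh14}, who split one observation off as a singleton. A bound on leave-one-out predictive densities replaces their condition on the component family.

The second half of \eqref{eq:test} is the best possible condition given a bound on $\Delta$.

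\begin{theorem}[Sharpness of the series test]\label{thm:sharp}
Let $\Delta_0:[1,\infty)\to[0,1]$ be nonincreasing, and suppose $n\ep_n\to0$ and $\sum_n\bep_n\Delta_0(n)=\infty$. There is an identifiable model with the following properties.
\begin{enumerate}
\item[\textup{(a)}] The set $\Theta\subset[0,1]$ is compact and is the support of $\G$. The $f_\theta$ are uniformly bounded Lebesgue densities on $[0,2]$, and $f_\theta(y)$ is continuous in $\theta$ for every $y$.
\item[\textup{(b)}] $\Delta(z)\le\Delta_0(z)$ for all $z\ge16$.
\item[\textup{(c)}] On a set of $\phi_0$ with $\Pi_0$-probability at least $(1-\tp)/10$, the probability $p_{\ep_n}(T=k_0\mid y_{1:n})$ does not converge to $1$ in $P_{\phi_0}$-probability.
\end{enumerate}
\end{theorem}

In this model a component has small bumps at random positions, on a sparse random set of scales. When the sample first hits a bump, the other observations give no warning of it. The posterior then prefers to put that observation in a new cluster. Divergence of the series allows this to happen infinitely often.

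Together, the three theorems characterize the admissible sequences.

\begin{corollary}[Exact conditions]\label{cor:exact}
Let $\ep_n\in[0,1)$ be any sequence.
\begin{enumerate}
\item[\textup{(a)}] Every identifiable model is consistent if and only if $\sum_n\bep_n<\infty$.
\item[\textup{(b)}] A given identifiable model with $\mKL<\infty$ is consistent if and only if $n\ep_n\to0$.
\item[\textup{(c)}] Let $\Delta_0:[1,\infty)\to[0,1]$ be nonincreasing. Every identifiable model with $\Delta(z)\le\Delta_0(z)$ for large $z$ is consistent if and only if $n\ep_n\to0$ and $\sum_n\bep_n\Delta_0(n)<\infty$.
\end{enumerate}
These statements remain true if convergence in probability is used in \eqref{eq:cons}, and also if only densities continuous in $\theta$ are allowed.
\end{corollary}

\subsection{Asymptotic Behavior at the Critical Rate}

When $n\ep_n\to\lambda$, a bounded number of observations fall in the tail of the stick, and the clusters that they form have an explicit limit law. Given $\phi_0$, draw a permutation $\sigma$ of $\{1,\dots,k_0\}$ with probability proportional to
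\begin{equation}\label{eq:order}
\big(w^0_{\sigma_{k_0}}\big)^\alpha\Big/\prod_{j=1}^{k_0}\big(w^0_{\sigma_j}+\dots+w^0_{\sigma_{k_0}}\big),
\end{equation}
and put $W=w^0_{\sigma_{k_0}}$. Draw an independent $\beta\sim\mathrm{Beta}(\alpha,1)$, and then $M\sim\mathrm{Poisson}(\lambda\beta W)$. Let $T_\lambda$ be the number of blocks in a partition drawn from $p_{0,M}$, with $T_\lambda=0$ if $M=0$.

\begin{theorem}[Critical limit]\label{thm:limit}
Suppose the model is identifiable, $\mKL<\infty$ and $n\ep_n\to\lambda\in[0,\infty)$. For $\Pi_0$-almost every $\phi_0$, a.s.$[P_{\phi_0}]$, the posterior of $T$ converges in total variation to the law of $k_0+T_\lambda$. In particular,
\[
p_{\ep_n}(T=k_0\mid y_{1:n})\to\E\,e^{-\lambda\beta W}.
\]
\end{theorem}

The limit involves the true weights, but not the component family, the base measure or the true component parameters. For $k_0=1$ and $\alpha=1$ it equals $(1-e^{-\lambda})/\lambda$. In general, the limiting posterior probability of a wrong $T$ is at most $\lambda\alpha/(\alpha+1)$. For example, $\alpha=1$ and $\ep_n=0.02/n$ give a limiting error of at most $1\%$.

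\section{Examples with Gaussian and Non-Gaussian Mixtures}\label{sec:ex}

Consider univariate Gaussian or Laplace components with location $\nu$ and scale $s$. Finite Gaussian mixtures are identifiable \citep{ys}. So are finite Laplace mixtures, whose components have characteristic functions $e^{i\nu x}/(1+s^2x^2)$: distinct exponentials are linearly independent over the rational functions, and distinct scales give distinct poles. The divergences satisfy
\[
\KL_{\rm Gauss}\le\log\frac{s'}{s}+\frac{s^2+(\nu-\nu')^2}{2s'^2},\qquad
\KL_{\rm Laplace}\le\log\frac{s'}{s}+\frac{s+|\nu-\nu'|}{s'} .
\]
Let $\nu$ have a Gaussian prior. Independently, give $s^2$ (Gaussian case) or $s$ (Laplace case) an inverse gamma prior with shape greater than one. With the hyper-parameters held fixed, these include the base measures in the univariate simulations of \citet{zmd}. Then $\mKL<\infty$, so consistency is equivalent to $n\ep_n\to0$, and Theorem~\ref{thm:limit} applies.

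In both families every $\phi_0$ with distinct atoms is separated. Indeed, suppose that mixtures with $k_0-1$ components converge weakly to $P_{\phi_0}$. Along a subsequence the weights converge, and each component with a positive limiting weight converges by tightness. Its limit is dominated by a multiple of $P_{\phi_0}$, so it is not a point mass and therefore belongs to the family. This contradicts identifiability.

For uniform or truncated components with varying support, $\Delta$ is typically bounded away from zero. If such a model is identifiable, then $\ep_n=1/(n\log^{1+\delta}n)$ is sufficient for every $\delta>0$, and $\ep_n=o(1/n)$ is necessary.

\section{Discussion}

The truncation level of the quasi-Bernoulli process can be nearly as large as $1/n$, for every $\alpha$ and $\tp$. A user who wants a guarantee from identifiability alone should take a summable nonincreasing sequence. A user who can check that $\mKL<\infty$ may take any $\ep_n=o(1/n)$.

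Three limitations should be noted. First, like the result they improve, our theorems allow an exceptional set of true parameters with prior probability zero. Second, when $\mKL=\infty$, the series test is sharp over a class of models, and a particular smooth model in the class may tolerate a larger $\ep_n=o(1/n)$. Third, the component family is assumed to be correctly specified. Without that assumption, even finite mixtures with a prior on the number of components are unreliable \citep{cai}.

\appendix
\section{Proofs}

Let $\PP$ be the joint law of $\phi\sim\Pi_0$ and the infinite sequence $(c_i,Y_i)_{i\ge1}$ under $\ep=0$. We enlarge the space by independent variables $\beta\sim\mathrm{Beta}(\alpha,1)$ and $D\sim\mathrm{DP}(\alpha,\G)$, and write $f_D=\int f_\theta\,dD(\theta)$. Thus $p_1(y_S)=\E\prod_{i\in S}f_D(y_i)$. Let $\Y_n=\sigma(Y_{1:n})$. By Fubini's theorem, a statement about $(\phi,Y_{1:\infty})$ that holds $\PP$-a.s.\ holds a.s.$[P_{\phi_0}]$ for $\Pi_0$-almost every $\phi_0$. We have $0<p_0(Y_{1:n})<\infty$ $\PP$-a.s. By Lemma~\ref{lem:eppf}(a), the same is true of all the $p_\ep(Y_{1:n})$, so the posteriors are well defined.

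We use the following known results.
\begin{enumerate}
\item[(F1)] In an identifiable model, $p_0(K=k_0\mid y_{1:n})\to1$ a.s.$[P_{\phi_0}]$ for $\Pi_0$-almost every $\phi_0$ \citep[Theorem~3.1]{miller23}. This consequence of Doob's theorem goes back to \citet{nobile}.
\item[(F2)] If $X_n\to X$ a.s.\ and $\E\sup_n|X_n|<\infty$, then $\E(X_n\mid\Y_n)\to\E(X\mid\Y_\infty)$ a.s.\ \citep[Theorem~2]{bd}.
\item[(F3)] The $U$-statistics $U_n$ of an i.i.d.\ sequence with an integrable symmetric kernel $H\ge0$ form a reverse martingale and converge a.s.\ to $\E H$ \citep{berk}. By Doob's inequality, $\E\sup_nU_n\le2(1+\E H\log^+H)$.
\item[(F4)] If events $G_j$ are adapted to a filtration $(\mathscr H_j)$, then almost surely on $\{\sum_j\Pr(G_j\mid\mathscr H_{j-1})=\infty\}$ infinitely many $G_j$ occur. This is L\'evy's extension of the Borel--Cantelli lemma.
\end{enumerate}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tail}]
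Let $K=\min\{k:b_k=\ep\}$ and $\beta=\beta_K$. Put $w_k=w_k^\ep$ for $k<K$ and $w_K=\prod_{l<K}\beta_l$. Then $\phi=(K,w_{1:K},\theta_{1:K})$ has law $\Pi_0$. The three objects $\phi$, $\beta$ and $(b_{K+l},\beta_{K+l},\theta_{K+l})_{l\ge1}$ are independent, and the last has the law of the original sequence. Moreover, $w^\ep_K=(1-\ep\beta)w_K$, and the later weights are $\ep\beta w_K$ times the weights built from the shifted sequence. This proves the description and \eqref{eq:joint}. Given $\phi$, $\beta$ and the initial labels and data, the event $S=\emptyset$ has probability at least $(1-\ep)^n$. This gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:eppf}]
Let $\A$ have block sizes $n_1,\dots,n_t$. For a permutation $\sigma$ of $\{1,\dots,t\}$, put $g_j=\sum_{l\ge j}n_{\sigma_l}$, with $g_{t+1}=0$. Theorem~1 and Lemma~1 of \citet{zmd} state that
\begin{equation}\label{eq:eppf}
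p_{\ep,n}(\A)=\frac{\alpha^t\,\Gamma(\alpha)}{\Gamma(n+\alpha)}\Big(\prod_{j=1}^tn_j!\Big)\sum_\sigma\prod_{j=1}^t\frac{\psi_\ep(g_{j+1},n_{\sigma_j})}{g_j+\alpha(1-\tp)(1-\ep^{g_j})}.
\end{equation}
For $\ep>0$, the numerator is $\psi_\ep(g,l)=\tp+(1-\tp)\ep^{-\alpha}I_\ep(g+\alpha,l+1)$, where $I_\ep(a,b)$ is the $\mathrm{Beta}(a,b)$ distribution function at $\ep$. For $\ep=0$, it is $\psi_0(g,l)=\tp+(1-\tp)\one(g=0)\Psi(l)$, where
\[
\Psi(l)=\frac1{\alpha\,\mathrm B(\alpha,l+1)}=\prod_{i=1}^l\Big(1+\frac\alpha i\Big)\le\min\{(1+\alpha)^l,(el)^\alpha\}.
\]
At $\ep=1$, \eqref{eq:eppf} is the Dirichlet process formula, since $\psi_1=1$ and $\sum_\sigma\prod_jg_j^{-1}=\prod_jn_j^{-1}$.

(a) We have $I_\ep(g+\alpha,l+1)\le I_\ep(\alpha,l+1)\le\ep^\alpha\Psi(l)$, so $\tp\le\psi_\ep(g,l)\le\Psi(l)$. The $j$th factor in \eqref{eq:eppf} is therefore at most $(1+\alpha)^{n_{\sigma_j}}/g_j$, which gives the upper bound. For the lower bound, the denominators are largest at $\ep=0$, and the numerators with $j<t$ are smallest there. For $j=t$, we have $\psi_\ep\ge\tp\ge\tp(en)^{-\alpha}\psi_0$.

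(b) In the formula for $\A\cup\{\{n\}\}$, keep only the permutations that put the singleton last, and compare term by term with the formula for $\A$. The prefactor is multiplied by $\alpha/(n-1+\alpha)$. The new last factor is at least $\tp/(1+\alpha)$. Each old $g_j$ increases by one, so each old denominator grows by a factor of at most $2+\alpha$. It remains to bound $\psi_\ep(g+1,l)/\psi_\ep(g,l)$ from below, where $g=g_{j+1}$ and $l=n_{\sigma_j}$.

If $j<k$, then $g\ge\delta n$. For $X\sim\mathrm{Beta}(g+\alpha,l+1)$, Markov's inequality gives
\[
\ep^{-\alpha}I_\ep(g+\alpha,l+1)\le\E X^{-\alpha}=\prod_{i=g}^{g+l}\Big(1+\frac\alpha i\Big)\le e^{\alpha/\delta},
\]
so the ratio is at least $\tp e^{-\alpha/\delta}$. If $j=k$, then $g=0$ and the ratio is at least
\[
I_\ep(1+\alpha,l+1)\ge I_{\lambda/n}(1+\alpha,\delta n).
\]
The right side converges to the probability that a $\mathrm{Gamma}(1+\alpha,1)$ variable is at most $\lambda\delta$, which is positive.
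\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The main task is to show that
\begin{equation}\label{eq:evidence}
\limsup_{n\to\infty}\ \sup_{\ep\le\bep_n}\frac{p_\ep(Y_{1:n})}{p_0(Y_{1:n})}\le1\qquad\PP\text{-a.s.}
\end{equation}
As in the classical proof of the strong law of large numbers, we truncate along a geometric sequence.

\emph{Step 1: domination and truncation.} Let $N$ run over the powers of two, and put $a=a_N=(1+\alpha)\bep_{N/2}$. Since $n\bep_n\le\sup_{l\ge n}l\ep_l$ and $\bep_n\Delta(n)$ is nonincreasing, \eqref{eq:test} and Cauchy condensation give
\begin{equation}\label{eq:dyadic}
Na_N\to0,\qquad\sum_NNa_N\,\Delta(N)<\infty .
\end{equation}
We consider only $N$ large enough that $Na\le1$. Lemma~\ref{lem:eppf}(a) gives $p_\ep(y_S)\le(1+\alpha)^{|S|}p_1(y_S)$. Insert this in \eqref{eq:joint} and sum over $S$. For $N/2<n\le N$ and $\ep\le\bep_n$, we obtain
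\[
p_\ep(y_{1:n})\le\E\prod_{i=1}^n(f_\phi+af_D)(y_i).
\]
Let $u=\min(f_D,Nf_\phi)$. For every $n\le N$, write the right side as $L_n+R_n$, where
\[
L_n=\E\prod_{i=1}^n(f_\phi+au)(y_i),\qquad
R_n=\E\Big[\prod_{i=1}^n(f_\phi+af_D)(y_i)-\prod_{i=1}^n(f_\phi+au)(y_i)\Big]\ge0 .
\]
These expectations are over $(\phi,D)$, with the data held fixed. Fix $\delta>0$.

\emph{Step 2: the remainder.} Let $\bar u=\int u\,d\mu\le1$. The map $(x,x')\mapsto(x-Nx')_+$ is convex, and the atoms of $D$ and $\phi$ are i.i.d.\ from $\G$, independently of the weights. Hence
\[
\E(1-\bar u)=\E\int(f_D-Nf_\phi)_+\,d\mu\le\Delta(N),
\]
and so
\[
\int R_N\,d\mu^N=\E\big[(1+a)^N-(1+a\bar u)^N\big]\le e\,Na\,\Delta(N).
\]
Integrating out $y_{n+1}$ in $R_{n+1}$ gives the two products in $R_n$ multiplied by $1+a$ and $1+a\bar u$, respectively. Therefore $\int R_{n+1}\,\mu(dy_{n+1})\ge R_n$. Let $E_n$ be the set of $y_{1:n}$ for which $n$ is the first index with $R_n>\delta p_0(y_{1:n})$. Then
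\[
\delta\,\PP(Y_{1:n}\in E_n)\le\int_{E_n}R_n\,d\mu^n\le\int\one(y_{1:n}\in E_n)\,R_N\,d\mu^N .
\]
These events are disjoint, so summing over $n\le N$ gives
\begin{equation}\label{eq:R}
\PP\Big(\max_{n\le N}\frac{R_n(Y_{1:n})}{p_0(Y_{1:n})}>\delta\Big)\le\frac e\delta\,Na\,\Delta(N).
\end{equation}
This step does not require the components to have a common support.

\emph{Step 3: the truncated part.} Put $H_i=f_D(Y_i)/f_\phi(Y_i)$, $h_i=\min(H_i,N)$ and $Z=\prod_{i\le N}(1+ah_i)$. Since $u$ vanishes wherever $f_\phi$ does, Bayes' formula gives, for $n\le N$,
\[
\frac{L_n(Y_{1:n})}{p_0(Y_{1:n})}=\E\Big[\prod_{i\le n}(1+ah_i)\Bigm|\Y_n\Big]\le\E(Z\mid\Y_n).
\]
Given $(\phi,D)$, the $H_i$ are i.i.d.\ with mean at most one. Thus $\bar Z=\E(Z\mid\phi,D)\le e^{Na}$ and $v=\E(h_1^2\mid\phi,D)\le N$. Since $Na^2v\le v/N\le1$,
\[
\mathrm{Var}(Z\mid\phi,D)\le\bar Z^2\big\{(1+a^2v)^N-1\big\}\le2e^2v/N .
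\]
The $L^2$ maximal inequality for the martingale $\E(Z-\bar Z\mid\Y_n)$ now gives
\begin{equation}\label{eq:L}
\PP\Big(\max_{n\le N}\frac{L_n(Y_{1:n})}{p_0(Y_{1:n})}>e^{Na}+\delta\Big)\le\frac{2e^2}{\delta^2}\,\E\frac{\min(H_1,N)^2}{N}.
\end{equation}
Over the powers of two, $\sum_N\min(H_1,N)^2/N\le4H_1$, and $\E H_1\le1$. Together with \eqref{eq:dyadic}, this shows that the bounds in \eqref{eq:R} and \eqref{eq:L} are summable. The Borel--Cantelli lemma, applied for each rational $\delta$, proves \eqref{eq:evidence}.

\emph{Step 4: the posterior.} By \eqref{eq:lower}, for every partition,
\[
p_\ep(\A\mid y_{1:n})\ge(1-\ep)^n\,\frac{p_0(y_{1:n})}{p_\ep(y_{1:n})}\;p_0(\A\mid y_{1:n}).
\]
The total variation distance is thus at most $1-(1-\ep)^np_0(y_{1:n})/p_\ep(y_{1:n})$. By \eqref{eq:evidence} and $n\bep_n\to0$, this tends to zero uniformly in $\ep\le\bep_n$.

Under $\PP$, each of the $K$ labels eventually appears, so $T=K$ for all large $n$. By (F2), $p_0(T\ne K\mid Y_{1:n})\to0$ a.s. With (F1), this gives $p_0(T=k_0\mid y_{1:n})\to1$, and the second assertion follows.

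\emph{Step 5: the two special cases.} In case (i), $\bep_n$ is nonincreasing and summable, so $n\bep_n\to0$. Since $\Delta\le1$, \eqref{eq:test} holds. For case (ii), direct integration shows that
\[
\int_1^\infty(x-zx')_+\frac{dz}z=\Big(x\log\frac x{x'}-x+x'\Big)\one(x>x')\le x\log\frac x{x'}-x+x' .
\]
Hence $\sum_{n\ge2}\Delta(n)/n\le\int_1^\infty\Delta(z)\,dz/z\le\mKL$. Since $n\bep_n$ is bounded, \eqref{eq:test} holds.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:nec}]
Let $\mathcal R_n(k,\delta)$ be the event that $\A$ has $k$ blocks, all of size at least $\delta n$.

\emph{Step 1: unbalanced partitions are negligible.} Metrize weak convergence by $\rho(P,Q)=\sum_{l\ge1}2^{-l}|\int\chi_l\,d(P-Q)|$, with suitable continuous functions $\chi_l$ taking values in $[0,1]$. Fix $k\ge2$ and a rational $\delta>0$. Let $\mathcal M$ be the set of mixtures with fewer than $k$ components, and let $\hat P_n$ be the empirical distribution. Define
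\[
C_n=\{\rho(\hat P_n,\mathcal M)>2\delta\},\qquad \mathcal U_n=\{T=k\}\setminus\mathcal R_n(k,\delta).
\]
Condition on a partition in $\mathcal U_n$ and on its cluster parameters. The observations are then independent. Their average law $\bar P$ is within $\delta$ of $\mathcal M$, as one sees by merging the smallest block into another. So $C_n$ implies $\rho(\hat P_n,\bar P)>\delta$. Choose $l_0$ with $2^{-l_0}\le\delta/2$. By Hoeffding's inequality applied to $\chi_1,\dots,\chi_{l_0}$, the conditional probability of $C_n$ is at most $2l_0e^{-n\delta^2/2}$. Lemma~\ref{lem:eppf}(a) then gives
\[
\E\big[\one_{C_n}\,p_{\ep_n}(\mathcal U_n\mid Y_{1:n})\big]\le\frac{(en)^\alpha}{\tp}\int_{C_n}p_{\ep_n}(y_{1:n},\mathcal U_n)\,d\mu^n\le\frac{2l_0(en)^\alpha}{\tp}\,e^{-n\delta^2/2}.
\]
This is summable, so $\one_{C_n}p_{\ep_n}(\mathcal U_n\mid Y_{1:n})\to0$ $\PP$-a.s., simultaneously for all $k$ and all rational $\delta$.

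If $\phi_0$ is separated and $k_0\ge2$, take $k=k_0$ and $2\delta<\rho(P_{\phi_0},\mathcal M)$. Then $C_n$ holds eventually, a.s.$[P_{\phi_0}]$. Thus, for almost every separated $\phi_0$, there is $\delta>0$ such that, with $\mathcal R_n=\mathcal R_n(k_0,\delta)$,
\begin{equation}\label{eq:balanced}
p_{\ep_n}(T=k_0\mid y_{1:n})-p_{\ep_n}(\mathcal R_n\mid y_{1:n})\to0\quad\text{a.s.}[P_{\phi_0}].
\end{equation}
For $k_0=1$ this is trivial with $\delta=1$. Since $Y_1$ has density $m$ under $\PP$, we may also assume that $P_{\phi_0}(m>0)=1$.

\emph{Step 2: splitting off a singleton.} Restrict to a subsequence on which $\ep=\ep_n\ge\lambda/n$, for some $\lambda>0$. Let $E_i$ be the event that deleting $i$ from $\A$ leaves $k_0$ blocks, all of size at least $\delta n/2$. For large $n$, $\mathcal R_n\subset E_i$. Let $y_{-i}$ be the data without $y_i$. Almost everywhere, we can factor
\[
p_\ep(y_{1:n},E_i)=p_\ep(y_{-i},E_i)\,q_i(y_i\mid y_{-i}),\qquad\int q_i(y\mid y_{-i})\,\mu(dy)\le1 .
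\]
Call $i$ \emph{good} if $q_i(y_i\mid y_{-i})\le L\,m(y_i)$. Under $P_{\phi_0}$, $y_i$ is independent of $y_{-i}$, so $q_i(y_i\mid y_{-i})/f_{\phi_0}(y_i)$ has mean at most one. Therefore
\[
P_{\phi_0}(i\text{ is not good})\le L^{-1/2}+P_{\phi_0}\big(f_{\phi_0}>L^{1/2}m\big)\le\tfrac14
\]
for a large constant $L$ that does not depend on $n$. By Markov's inequality, with probability at least $1/2$, at least half of the indices are good.

For a good $i$, Lemma~\ref{lem:eppf}(b) and exchangeability give
\[
p_\ep\big(y_{1:n},E_i,\{i\}\in\A\big)\ge\frac cn\,m(y_i)\,p_\ep(y_{-i},E_i)\ge\frac c{nL}\,p_\ep(y_{1:n},\mathcal R_n).
\]
When $\delta n/2>1$, the events on the left are disjoint for different $i$, and each implies $T=k_0+1$. Hence, with $P_{\phi_0}$-probability at least $1/2$,
\[
p_\ep(T=k_0+1\mid y_{1:n})\ge\frac c{2L}\,p_\ep(\mathcal R_n\mid y_{1:n}).
\]
In view of \eqref{eq:balanced}, this rules out $p_{\ep_n}(T=k_0\mid y_{1:n})\to1$ in probability.
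\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: choice of scales.} Put $d_1=d_2=1$ and $d_j=\Delta_0(4^j)$ for $j\ge3$. This sequence is nonincreasing in $[0,1]$, so
\begin{equation}\label{eq:tele}
\sum_{j\ge1}(d_j-d_{j+i})\le i\qquad(i\ge1).
\end{equation}
Using $d_l\le d_j+(d_l-d_j)_+$ and $\sum_ii2^{-i}=2$, we deduce that for any bounded sequence $s_j\ge0$,
\begin{equation}\label{eq:smooth}
\sum_{l\ge1}d_l\sum_{j\ge1}2^{-|j-l|}s_j\le3\sum_{j\ge1}s_jd_j+2\sup_js_j .
\end{equation}
Let $n_j$ maximize $\ep_n$ over $4^j\le n<4^{j+1}$, and put $\xi_j=4^j\ep_{n_j}$. Then $\xi_j\to0$, and
\[
\infty=\sum_{n\ge4}\bep_n\Delta_0(n)\le3\sum_{l\ge1}d_l\sum_{j\ge l}4^{l-j}\xi_j .
\]
So $\sum_j\xi_jd_j=\infty$ by \eqref{eq:smooth}. Let $r_j$ be the largest element of $\{0\}\cup\{4^{-i}:i\ge1\}$ that does not exceed $\xi_j/(1+\sum_{l\le j}\xi_ld_l)$. Then $r_j=o(\xi_j)$, and $\sum_jr_jd_j=\infty$ by the Abel--Dini theorem.

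We keep only the scales in
\[
J=\{j\ge1:\ r_j>0,\ \ r_l\le2^{|j-l|}r_j\text{ for all }l\ge1\}.
\]
For each $l$, a maximizer $j$ of $2^{-|j-l|}r_j$ lies in $J$ by the triangle inequality, and it satisfies $r_l\le2^{-|j-l|}r_j$. Applying \eqref{eq:smooth} with $s_j=r_j\one(j\in J)$ gives $\sum_{j\in J}r_jd_j=\infty$. For $j\in J$ write $r_j=4^{-i_j}$. By \eqref{eq:tele}, $\sum_{j\in J}r_j(d_j-d_{j+i_j})\le\sum_ii4^{-i}<\infty$, so $\sum_{j\in J}r_jd_{j+i_j}=\infty$.

For $j\in J$, let $\mathcal B_j$ be the set of half-open dyadic intervals of length $2^{-j}$ contained in $[0,d_{j+i_j})$. Let $\mathcal B_j$ be empty for the other $j\ge1$. Since $2^{-j}|\mathcal B_j|\ge d_{j+i_j}-2^{-j}$ for $j\in J$,
\begin{equation}\label{eq:pi}
\pi_j:=r_j2^{-j}|\mathcal B_j|\le\tfrac14,\qquad\sum_{j\ge1}\pi_j=\infty .
\end{equation}
Finally, put $\mathcal B_0=\{[0,1)\}$ and $r_0=1/2$. For $j\in J$ we have $r_j\ge2^{-j}r_{\min J}$. Hence there is a constant $C$ with
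\begin{equation}\label{eq:peak}
r_l\le C\,2^{|j-l|}r_j\qquad(j\in J,\ l\ge0).
\end{equation}

\emph{Step 2: the model.} Let $\eta=2^{-10}$. A parameter is a sequence $\theta=(B_l)_{l\ge0}$ with $B_l\in\mathcal B_l\cup\{\emptyset\}$. Under $\G$ the coordinates are independent, and $B_l$ equals each member of $\mathcal B_l$ with probability $r_l2^{-l}$. This measure has full support, and it has no atoms by \eqref{eq:pi}. A Cantor-type construction identifies this product of finite sets homeomorphically with a compact set $\Theta\subset[0,1]$. We take the nested intervals so short that, for $j\ge1$, two sequences agreeing at all levels $l<j$ are within $\eta4^{-j}$ of each other.

For $y\in[0,1)$, let $u(y)=4^{-\#\{j\ge1:\,y<d_j\}}$, with $4^{-\infty}=0$. Then $u\le1/16$ everywhere, and $u\le r_j4^{-j}$ on each member of $\mathcal B_j$. Define
\[
f_\theta(y)=
\begin{cases}
\eta\max\big\{u(y),\ \max_{l\ge0}2^{-l}\one(y\in B_l)\big\},&0\le y<1,\\
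c_\theta\,e^{\theta y},&1\le y\le2,
\end{cases}
\]
where $c_\theta$ makes the total mass one. The functions $e^{\theta y}$ are linearly independent on $[1,2]$, so the model is identifiable. If two parameters agree below level $j$, their densities differ by at most $2^{-j}$ on $[0,1)$. This gives continuity in $\theta$, and (a) follows.

On $[1,2]$ the ratio of any two densities is at most $e^2/(1-\eta)<16$. On $[0,1)$ we have $\eta u\le f_\theta\le\eta$. So for $4^i\le z<4^{i+1}$ with $i\ge2$,
\[
\Delta(z)\le\mathrm{Leb}\{u<4^{-i}\}=d_{i+1}\le\Delta_0(z),
\]
which is (b).

We need two more facts. First, $m\ge\eta/2$ on $[0,1)$, because $B_0=[0,1)$ with probability $1/2$. Second, suppose $\theta$ and $\theta'$ agree below level $j\ge1$. Their densities differ on $[0,1)$ by at most $2\eta\sum_{l\ge j}4^{-l}\le3\eta4^{-j}$ in $L^1$. On $[1,2]$, the masses differ by at most the same amount, and the normalized densities differ in $L^1$ by at most $|\theta-\theta'|\le\eta4^{-j}$. Writing $P_\theta=\F(\theta)$, we obtain
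\begin{equation}\label{eq:tv}
\sup_E|P^n_\theta(E)-P^n_{\theta'}(E)|\le16\eta\qquad(n\le4^{j+1}).
\end{equation}

\emph{Step 3: the predictive density is often small.} Let $\MM$ be the joint law of $\theta\sim\G$ and an i.i.d.\ sample from $P_\theta$. Put $q(x\mid y_{1:n})=m(y_{1:n},x)/m(y_{1:n})$, with $q=\infty$ if the denominator vanishes. Under $\MM$, this is the conditional mean of $f_\theta(x)$ given the sample. We claim that there is a constant $C_1$ such that, with $\tau_j=16C_1r_j4^{-j}$,
\begin{equation}\label{eq:pred}
\MM\big(x\notin B_l\text{ for all }l,\ \ q(x\mid Y_{1:n_j-1})\le\tau_j\big)\ge\tfrac14
\end{equation}
for every $j\in J$ and every point $x$ in a member of $\mathcal B_j$.

Fix such $j$ and $x$, and put $n=n_j-1\ge4^j/2$. The event $V=\{x\notin B_l\text{ for all }l\}$ has probability at least $\frac12(1-\sum_{l\ge1}r_l2^{-l})\ge3/8$. Let $Q_l$ be the dyadic interval of length $2^{-l}$ that contains $x$, and let $\mathcal L=\{l\ge0:Q_l\in\mathcal B_l\}$. On $V$, the interval $Q_l$ is disjoint from $B_0,\dots,B_l$. So for $l\in\mathcal L$,
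\[
P_\theta(Q_l)\le\eta\Big(\int_{Q_l}u+\sum_{l'>l}4^{-l'}\Big)\le\eta4^{-l}\big(\tfrac18+\tfrac13\big)<\tfrac12\eta4^{-l}\qquad\text{on }V .
\]
If instead $B_l=Q_l$, then $P_\theta(Q_l)\ge\eta4^{-l}$.

Let $W_l$ be the event that fewer than $\frac34n\eta4^{-l}$ of $Y_{1:n}$ fall in $Q_l$. By Chernoff's bound, there is an absolute constant $c>0$ such that $P_\theta^n(W_l^c)\le\exp(-c4^{j-l})$ on $V$, and $P_\theta^n(W_l)\le\exp(-c4^{j-l})$ when $B_l=Q_l$. Choose an integer $h\ge1$ with $\sum_{i\ge h}\exp(-c4^i)\le1/16$. Let $W_*$ be the intersection of the $W_l$ over $l\in\mathcal L$ with $l\le j-h$. Then $\MM(V\setminus W_*)\le1/16$. Since $W_*$ depends only on the sample,
\begin{align*}
\E_{\MM}\big[\one_{W_*}\,q(x\mid Y_{1:n})\big]&=\E_{\MM}\big[\one_{W_*}f_\theta(x)\big]\le u(x)+\sum_{l\in\mathcal L}2^{-l}\,\MM(B_l=Q_l,\,W_*)\\
&\le r_j4^{-j}+\sum_{0\le l\le j-h}r_l4^{-l}e^{-c4^{j-l}}+\sum_{l\ge0,\ l>j-h}r_l4^{-l}\ \le\ C_1r_j4^{-j}.
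\end{align*}
The last inequality uses \eqref{eq:peak}, and $C_1$ does not depend on $j$ or $x$. Markov's inequality gives $\MM(W_*,\,q>\tau_j)\le1/16$, which proves \eqref{eq:pred}.

\emph{Step 4: infinitely many bumps are poorly predicted.} Let $\theta^{(j)}$ be $\theta$ with all coordinates at levels $l\ge j$ replaced by $\emptyset$. For $j\in J$ and $B\in\mathcal B_j$, define
\[
\gamma_j(\theta,B)=\one\big(B\cap B_l=\emptyset\text{ for all }l<j\big)\;2^j\!\int_BP^{n_j-1}_{\theta^{(j)}}\big(q(x\mid Y_{1:n_j-1})\le\tau_j\big)\,dx .
\]
This lies in $[0,1]$ and depends only on $B_0,\dots,B_{j-1}$. An interval at a level $l<j$ either contains $B$ or is disjoint from it. So by \eqref{eq:pred} and \eqref{eq:tv}, the $\G$-mean of $\gamma_j(\theta,B)$ is at least $1/4-16\eta=15/64$. Call $B$ \emph{exposed} if $\gamma_j(\theta,B)\ge1/8$. Each $B\in\mathcal B_j$ is exposed with probability at least $7/64>1/10$.

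Let $G_j$ be the event that $B_j$ is nonempty and exposed. Its conditional probability given $B_0,\dots,B_{j-1}$ is $\pi_j\zeta_j$, where $\zeta_j$ is the proportion of exposed members of $\mathcal B_j$ (take $\zeta_j=1$ if $\mathcal B_j$ is empty). For large $l$, the averages $\sum_{j\le l}\pi_j\zeta_j/\sum_{j\le l}\pi_j$ lie in $[0,1]$ and have mean at least $1/10$. By the reverse Fatou lemma, their limit superior is positive with probability at least $1/10$. On that event $\sum_j\pi_j\zeta_j=\infty$, by \eqref{eq:pi}. By (F4), the set $\Theta_*$ of parameters for which infinitely many $G_j$ occur has $\G(\Theta_*)\ge1/10$.

\emph{Step 5: inconsistency.} Fix $\theta\in\Theta_*$ and a level $j$ at which $G_j$ occurs, and put $n=n_j$. The interval $B_j$ meets no earlier interval, so $f_\theta=\eta2^{-j}$ on $B_j$ and $P_\theta(B_j)=\eta4^{-j}$. Let $E_i$ be the event that $y_i$ is the only observation in $B_j$ and that $q(y_i\mid y_{-i})\le\tau_j$. The probability that one of the other $n-1$ observations falls in $B_j$ is at most $4\eta$. By exposure and \eqref{eq:tv},
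\[
P^n_\theta(E_i)\ge\eta4^{-j}\big(\tfrac18-16\eta-4\eta\big)\ge\eta4^{-j}/10 .
\]
The $E_i$ are disjoint and $n\ge4^j$, so their union has probability at least $\eta/10$. On $E_i$, compare the one-block partition with $\A_i$. By \eqref{eq:single} and $m(y_i)\ge\eta/2$,
\[
p_{\ep_n}(T=1\mid y_{1:n})\le\frac{q(y_i\mid y_{-i})}{p_{\ep_n,n}(\A_i)\,m(y_i)}\le\frac{32\,C_1(\alpha+1)}{\eta\,\alpha(1-\tp)(1-\ep_n)^n}\cdot\frac{r_j}{\xi_j}.
\]
The right side tends to zero as $j\to\infty$. So consistency in probability fails at every one-component mixture with $\theta\in\Theta_*$. Since $\Pi_0(K=1)=1-\tp$, this proves (c).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:exact}]
Sufficiency in all three parts is Theorem~\ref{thm:main}. One-component mixtures are separated and have positive prior probability, so Theorem~\ref{thm:nec} shows that $n\ep_n\to0$ is necessary in every model. This proves (b). The class in (c) is nonempty, since it contains the model $f_\theta(y)\propto e^{\theta y}$ on $[1,2]$ with $\theta$ uniform on $[0,1]$, for which $\Delta(z)=0$ when $z\ge e^2$. Hence $n\ep_n\to0$ is necessary in (c), and then convergence of the series is necessary by Theorem~\ref{thm:sharp}. Part (a) is the case $\Delta_0\equiv1$. Both converses rule out convergence in probability, and the models just used are continuous in $\theta$.
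\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:limit}]
Write $\ep=\ep_n$. Since $\mKL<\infty$, we have $\F(\theta)\ll\F(\theta')$ for almost every pair $(\theta,\theta')$. Hence $f_\phi(y)>0$ for almost every $(\phi,y)$ under the product of $\Pi_0$ and $m\,d\mu$. Every one-dimensional marginal of every $p_\ep$ is $m$. It follows that $p_\ep(y_{1:s})\,d\mu^s\ll P_\phi^s$ for almost every $\phi$, and that we may divide by $\prod_if_\phi(Y_i)$ inside the expectation in \eqref{eq:joint}.

Put $z_{ik}=w_kf_{\theta_k}(Y_i)/f_\phi(Y_i)$. In the construction of Lemma~\ref{lem:tail}, given $\phi$, $\beta$, $S$ and the data, the labels outside $S$ are independent, and label $i$ equals $k$ with probability at least $(1-\ep)z_{ik}$. Let $Q_{n,S}(l)$ be the conditional probability that these labels take exactly $l$ values. For a function $h$ from the nonnegative integers to $[0,1]$, Lemma~\ref{lem:tail} and Bayes' formula give
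\begin{equation}\label{eq:rep}
\frac{\sum_th(t)\,p_\ep(Y_{1:n},T=t)}{p_0(Y_{1:n})}=\E\Big[\sum_{s=0}^nX_{n,s}\Bigm|\Y_n\Big],
\end{equation}
where
\[
X_{n,s}=(\ep\beta w_K)^s\sum_{|S|=s}\ \prod_{i\notin S}(1-\ep\beta z_{iK})\sum_{j,l}h(l+j)\,Q_{n,S}(l)\,\frac{p_\ep(Y_S,T=j)}{\prod_{i\in S}f_\phi(Y_i)} .
\]
In the last ratio, $T$ counts the clusters of $Y_S$, and it is zero when $S=\emptyset$.

\emph{Step 1: the limit of each term.} Fix $s$. The $z_{ik}$ lie in $[0,1]$, and $n^{-1}\sum_{i\le n}z_{ik}\to w_k$ a.s. Therefore, uniformly over $|S|=s$,
\[
\prod_{i\notin S}(1-\ep\beta z_{iK})\to e^{-\lambda\beta w_K},\qquad
1-Q_{n,S}(K)\le\sum_{k\le K}\exp\Big\{-(1-\ep)\sum_{i\notin S}z_{ik}\Big\}\to0 .
\]
For each partition of $s$ items, $p_{\ep,s}(\A)\to p_{0,s}(\A)>0$ by Lemma~\ref{lem:tail}. So $p_\ep(Y_S,T=j)=(1+o(1))\,p_0(Y_S,T=j)$ uniformly in $S$. By (F3), applied given $\phi$, the average of $p_0(Y_S,T=j)/\prod_{i\in S}f_\phi(Y_i)$ over $|S|=s$ converges to $p_{0,s}(T=j)$. Since $\ep^s\binom ns\to\lambda^s/s!$, almost surely
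\[
X_{n,s}\to X_s:=e^{-\lambda\beta w_K}\frac{(\lambda\beta w_K)^s}{s!}\sum_jh(K+j)\,p_{0,s}(T=j).
\]

\emph{Step 2: domination.} Let $H_s=p_1(Y_{1:s})/\prod_{i\le s}f_\phi(Y_i)$, and let $U_s^*$ be the supremum over $n\ge s$ of the $U$-statistics with this kernel, with $U_0^*=1$. Put $\Lambda=(1+\alpha)\sup_nn\ep_n$. By Lemma~\ref{lem:eppf}(a), $X_{n,s}\le\Lambda^sU_s^*/s!$. Convexity of the divergence gives
\[
\E(H_s\log H_s)\le s\,\E\,\KL(f_D\,\|\,f_\phi)\le s\,\mKL .
\]
Since $x\log^+x\le x\log x+1$, (F3) yields $\E U_s^*\le2(2+s\,\mKL)$. Thus $\sum_s\Lambda^sU_s^*/s!$ is integrable. By dominated convergence for the series and then (F2), the right side of \eqref{eq:rep} converges a.s.\ to $\E(\sum_sX_s\mid\Y_\infty)$. Taking $h\equiv1$ shows that $p_\ep(Y_{1:n})/p_0(Y_{1:n})\to1$. Taking $h$ to be the indicator of $\{t\}$ then gives
\[
p_\ep(T=t\mid Y_{1:n})\to\E\Big[\sum_{s\ge0}e^{-\lambda\beta w_K}\frac{(\lambda\beta w_K)^s}{s!}\,p_{0,s}(T=t-K)\Bigm|\Y_\infty\Big].
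\]

\emph{Step 3: identification of the limit.} The infinite sample determines $P_\phi$, and given $P_\phi$ it is independent of $(\phi,\beta)$. By identifiability, conditioning on $\Y_\infty$ therefore amounts to conditioning on the unordered set of pairs $(w_k,\theta_k)$. Given $K=k$, the change of variables from $(\beta_1,\dots,\beta_{k-1})$ shows that $(w_1,\dots,w_{k-1})$ has density
\[
\alpha^{k-1}\,w_k^{\alpha}\Big/\prod_{j=1}^k(w_j+\dots+w_k).
\]
The atoms are i.i.d.\ and independent of the weights. So the conditional law of the ordering is \eqref{eq:order}, and the conditional law of $w_K$ is that of $W$. The limit above is thus the probability that $k_0+T_\lambda=t$, and Scheff\'e's lemma gives convergence in total variation. Finally, $T_\lambda=0$ exactly when $M=0$.
\end{proof}

\end{document}
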